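# The price of efficiency in stratified Shapley value estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data market should pay out exactly what the data earned. Permutation sampling meets this efficiency axiom in every run. Stratified sampling, which lowers the variance by spending unequal effort on different coalition sizes, does not. We determine what it costs to have both. For every allocation of samples to strata, we construct an unbiased estimator that is efficient, linear and zero on dummy points in every run. Its variance is at most that of stratified sampling for every utility and every point, and its cost is larger by only an absolute constant factor. If monotone utilities must also give nonnegative payments, the optimal factor at polynomial budgets is of order $1+H$, where $H$ is an explicit relative entropy of the allocation. This factor is bounded for all non-increasing allocations and is of order $\log n$ in the worst case.

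## 1 Introduction

When many owners supply the training data for a model, the revenue has to be divided among them. The data Shapley value (Ghorbani and Zou, 2019; Jia et al., 2019) is a standard rule for this division, and it is justified by its axioms. It is too expensive to compute exactly, so the owners are paid an estimate. Their trust then depends on two things: the estimate should change little between runs, and it should still obey the axioms.

Wu et al. (2022) address the first requirement with variance reduced data Shapley (VRDS). For each point, VRDS draws $m_k$ coalitions of size $k$. Guided by algorithmic stability and by experiments, they recommend $m_k\propto(k+1)^{-\alpha}$ with $1/2\le\alpha\le1$. However, the points are sampled independently, so the total payment is random and the efficiency axiom fails. The usual repairs break other axioms. Sharing the discrepancy equally pays or charges points that contribute nothing, and rescaling destroys linearity.

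There is a reason to expect a real conflict. Weber (1988) showed that a linear, efficient and positive rule that ignores dummy points is an average over permutations. A permutation visits every coalition size once, whereas VRDS visits some sizes far more often than others. We therefore ask: *Can an estimator keep the axioms in every run and still have the variance of stratified sampling with a prescribed allocation? How many utility evaluations does this take?*

We answer both questions. Permutations can share most of their coalitions and fork only where the allocation asks for more samples. There is a limit to how quickly they can usefully fork, and this limit makes the cost an entropy. The limit disappears if the estimator may also remove points from a coalition.

Section 2 reviews related work. Section 3 sets up the problem, Section 4 gives the algorithms and results, and Section 5 concludes. The proofs are in the Appendix.

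## 2 Related Work and Contribution

Stratification by coalition size was studied by Maleki et al. (2013) and Castro et al. (2017). Watson et al. (2022) and Wu et al. (2022) obtain decreasing allocations from stability. These estimators treat one point at a time and are not efficient.

A second line of work keeps efficiency by choosing whole permutations more carefully than the independent sampling of Castro et al. (2009). It includes quasi-Monte Carlo permutations (Mitchell et al., 2022) and the Latin squares and orthogonal arrays of Yang et al. (2023). The latter designs are the closest earlier estimators, since they are both efficient and exactly stratified. They place each point in each position equally often, so they realize only the uniform allocation. Fitas (2026) computes the worst-case variance of relabeled Latin squares from characters of the symmetric group. Our Lemma 3.1 applies the same cyclic design and the same kind of calculation to flows.

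A third line reuses each evaluation for many points (Kolpaczki et al., 2024; Li et al., 2026; Uribarri and Matakos, 2026). Such methods can be more accurate than VRDS, but they need not give a dummy point the value zero.

We use several classical ideas. Describing efficient values by flows goes back to Weber (1988); see also Aguilera et al. (2010). Forking is a form of particle splitting (Kahn and Harris, 1951), and we locate the forks with a discrete version of Riesz's rising sun lemma. The lower bound uses ball growing (Awerbuch, 1985). Its last step follows the proof of Stein's (1969) $L\log L$ theorem, applied to a pointwise inequality of the type studied by Koskela and Saksman (2008).

To our knowledge, the cost of combining the axioms with a non-uniform allocation has not been studied. Our contributions are as follows.

- Efficiency, linearity and the dummy axiom cost a constant factor for every allocation (Theorem 4.1).
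- Adding positivity costs a factor governed by the entropy of the allocation. We give an algorithm and a matching lower bound, which also covers adaptive and biased estimators (Theorems 4.2 and 4.3).
- For the allocations recommended for VRDS, a simple sampler has all four properties with a small explicit constant (Theorem 4.4).

## 3 Preliminaries

### 3.1 Data Shapley and Stratified Sampling

Let $N=\{1,\dots,n\}$ with $n\ge4$. A utility is a function $U:2^N\to\mathbb R$ with $U(\varnothing)=0$. Write $X_i(S)=U(S\cup\{i\})-U(S)$. Let $\phi_{i,k}$ and $\sigma_{i,k}^2$ be the mean and variance of $X_i(S)$ over the $k$-subsets $S$ of $N\setminus\{i\}$. The data Shapley value is $\phi_i=\frac1n\sum_{k=0}^{n-1}\phi_{i,k}$. *Level* $l$ consists of the coalitions of size $l$, and *stratum* $k$ lies between levels $k$ and $k+1$.

An *allocation* is a vector $\mathbf m=(m_0,\dots,m_{n-1})$ with all $m_k\ge1$. Put $m=\sum_km_k$ and $m(I)=\sum_{k\in I}m_k$. For integer $m_k$, VRDS makes $2nm$ utility evaluations, is unbiased, and has variance

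$$V_i(U)=\frac1{n^2}\sum_{k=0}^{n-1}\frac{\sigma_{i,k}^2}{m_k}.$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.2 Axioms for Estimators

An *estimator* is a randomized, possibly adaptive algorithm that evaluates $U$ on some coalitions and returns $\hat\phi(U)\in\mathbb R^n$. Its *cost* is the expected number of evaluations for the worst $U$. It satisfies an axiom if the map $U\mapsto\hat\phi(U)$ does so for every value of the random seed.

**Axiom 1** (efficiency). $\sum_i\hat\phi_i(U)=U(N)$.

**Axiom 2** (dummy). If $X_i\equiv0$, then $\hat\phi_i(U)=0$.

**Axiom 3** (linearity). $\hat\phi(U)$ is linear in $U$.

**Axiom 4** (positivity). If $U$ is non-decreasing, then $\hat\phi_i(U)\ge0$ for all $i$.

Permutation sampling satisfies Axioms 1–4, and VRDS satisfies Axioms 2–4. Both are symmetric in distribution only, as are our estimators.

**Definition 3.1.** For $K\ge1$, an estimator *$K$-matches* $\mathbf m$ if $\mathbb E(\hat\phi_i-\phi_i)^2\le KV_i(U)$ for every $U$ and every $i$. When $K=1$, we say that it *matches* $\mathbf m$.

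### 3.3 Flows

A *walk* goes from $\varnothing$ to $N$ by adding or removing one point at a time. It credits $X_i(S)$ to $i$ for a step from $S$ to $S\cup\{i\}$, and debits the same amount for the reverse step. A *flow* is a convex combination of walks. If $w(S,i)$ is the net weight of the step from $S$ to $S\cup\{i\}$, the flow pays

$$\phi_i^w=\sum_Sw(S,i)X_i(S).$$

This rule satisfies Axioms 1–3, the first by telescoping. It satisfies Axiom 4 if all the walks are increasing. In each stratum the net weights sum to one.

A random flow is *exchangeable* if its law is invariant under relabeling of the points. The next lemma turns such a flow into an exactly stratified estimator, while multiplying the number of coalitions by at most $n$.

**Lemma 3.1** (rotation). *Let $w$ be an exchangeable flow, let $\gamma$ be an independent uniformly random $n$-cycle on $N$, and let $\bar w=\frac1n\sum_{s=0}^{n-1}\gamma^sw$. Then $\phi^{\bar w}$ is unbiased, and*

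$$\operatorname{Var}(\phi_i^{\bar w})\le\frac{1+C/n}{n}\,\mathbb EF^2,\qquad F=\sum_Sw(S,i)\big(X_i(S)-\phi_{i,|S|}\big).$$

## 4 Efficient Stratified Data Shapley

### 4.1 Signed Flows

**Theorem 4.1.** *Every allocation is matched by an unbiased estimator that satisfies Axioms 1–3 and costs at most $Cnm$.*

In a heavily sampled stratum, the walks try many different temporary points. In lightly sampled strata they exchange these for common points, so that they quickly coincide again. The exchanges are the source of negative weights.

### 4.2 Forked Permutations and Their Sample Complexity

We now require Axiom 4 as well. Divide the strata into *blocks* whose lengths shrink geometrically toward both ends. For the lower half, let $\ell_0=\lfloor n/2\rfloor$ and $\ell_{r+1}=\lfloor\ell_r/2\rfloor$, and take the nonempty intervals $W_r=[\ell_{r+1},\ell_r)$. For the upper half, do the same with $\ell_0=\lceil n/2\rceil$ and reflect by $k\mapsto n-1-k$.

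**Definition 4.1.** The *entropy* of an allocation is

$$H(\mathbf m)=\frac1m\sum_{\text{blocks }W}H_W,\qquad H_W=\sum_{k\in W}m_k\ln\frac{m_k|W|}{m(W)}.$$

This is the Kullback–Leibler divergence of the normalized allocation from its blockwise average. It lies in $[0,\ln n]$.

Our estimator first samples a forest of nested coalitions at the block boundaries, as specified in Appendix C. It connects them with Algorithm 1 and then applies Lemma 3.1. A *run* of a set of integers is a maximal interval contained in it.

> **Algorithm 1.** $\mathrm{Fill}(I,\lambda,A,B)$
>
> *Input:* an interval $I=[a,b)$ of strata, a threshold $\lambda$, and coalitions $A\subset B$ of sizes $a$ and $b$.
>
> 1. By a fixed rule depending only on $I$ and $\lambda$, choose an inclusion-maximal $\Omega\subseteq I$ whose runs $J$ all satisfy $m(J)\ge2\lambda|J|$.
> 2. Draw a uniform order of $B\setminus A$, which places one point in each stratum of $I$. Draw a second order uniformly, subject to no point being placed in $\Omega$ by both orders. Give each of these two walks from $A$ to $B$ weight $1/2$.
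> 3. In each walk and for each run $J$ of $\Omega$, replace the part crossing $J$, say from $A'$ to $B'$, by an independent call $\mathrm{Fill}(J,2\lambda,A',B')$.

**Theorem 4.2.** *Every allocation is matched by an unbiased estimator that satisfies Axioms 1–4 and costs at most $Cnm(1+H(\mathbf m))$.*

The entropy term is necessary.

**Theorem 4.3.** *Let $p\ge1$ be an integer with $\binom{n-1}{p}-\binom{n-1}{p-1}\ge m$. Every estimator that satisfies Axioms 1–4 and $K$-matches $\mathbf m$ has cost at least*

$$\frac{nm}{640K}\Big(H(\mathbf m)-\ln(2048p^2)\Big).$$

Define the *price of efficiency* $\Pi(\mathbf m)$ as the infimum of the factors $\kappa\ge1$ such that some estimator satisfying Axioms 1–4 matches $\mathbf m$ at cost at most $\kappa\cdot2nm$. We restrict to $\kappa\ge1$ because VRDS may itself waste evaluations, for instance on stratum $0$, which has no variance.

**Corollary 4.1.** *Fix $\beta\ge1$. For all allocations with $m\le n^\beta$,*

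$$\Pi(\mathbf m)=\Theta\big(1+H(\mathbf m)\big),$$

*with constants depending only on $\beta$.*

Indeed, for large $n$ we may take $p=\lceil\beta\rceil+1$, and for bounded $n$ the entropy is bounded. Two families of allocations show the range of the price.

- **Non-increasing allocations.** This is the class proposed by Wu et al. (2022). Each block $W\ne\{0\}$ is immediately preceded by a block $W'$ with $|W|\le3|W'|$, so $|W|\max_{k\in W}m_k\le3m(W')$. By Jensen's inequality,
$$H(\mathbf m)\le\ln\Big(\frac1m\sum_W|W|\max_{k\in W}m_k\Big)\le\ln4 .$$
The price is bounded at every budget.

- **Allocations with a peak.** These suit utilities that change mainly near one training size. Let $m_k=1+n/s$ on $s$ consecutive strata in $[n/4,3n/4)$, and let $m_k=1$ elsewhere. Then $H(\mathbf m)=\frac12\ln(n/s)+O(1)$, and the price is $\Theta(\log(n/s))$. The worst case at polynomial budgets is therefore $\Theta(\log n)$. By Theorem 4.1, this growth disappears when positivity is dropped.

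### 4.3 A Simple Algorithm for Power-Law Allocations

> **Algorithm 2.** Backward forking
>
> 1. Start with $\lceil m_{n-1}\rceil$ particles at $N$, of equal weight and total weight one.
> 2. For $l=n,\dots,1$: while there are fewer than $\lceil m_{l-1}\rceil$ particles, replace the first heaviest particle by two copies of half its weight. Then let each particle independently remove a uniformly random point from its coalition.
> 3. Read the weighted trajectories upward as a flow, and rotate it as in Lemma 3.1.

**Theorem 4.4.** *Let $m_k=c(k+1)^{-\alpha}\ge1$ with $0\le\alpha\le1$. Algorithm 2 is unbiased, satisfies Axioms 1–4, costs at most $n\sum_k\lceil m_k\rceil$, and has*

$$\operatorname{Var}(\hat\phi_i)\le\frac{27}{4}\Big(1+\frac Cn\Big)V_i(U)\qquad\text{for all }U\text{ and }i.$$

**Remark 4.1.** Up to rounding, this is half the cost of VRDS. Suppose that $\sigma_{i,k}$ is of order $1/k$ for $1\le k\le n-2$, and take $\alpha=1$. The variance is then $O(\ln^2n/(n^2m))$. In comparison, $m$ independent permutations have variance at least $\sum_k\sigma_{i,k}^2/(nm)$, which is of order $1/(nm)$. Algorithm 2 thus improves on permutation sampling by a factor of order at least $n/\ln^2n$ and keeps all four axioms.

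## 5 Conclusion

The variance reduction of stratified sampling is compatible with exact efficiency. The additional cost is a constant factor with signed weights. With nonnegative weights it is determined by how concentrated the allocation is within each dyadic range of sizes.

Our results are theoretical, and they concern an allocation that is fixed in advance and common to all points. The constants in Theorems 4.1–4.3 are not optimized, and the logarithmic lower bound is informative only for large $n$. We do not know the best constant in Theorem 4.4.

## Appendix

In Appendices A, B, C and E, fix $U$ and $i$, and write

$$h(S)=X_i(S)-\phi_{i,|S|},\qquad\sigma_k=\sigma_{i,k},\qquad\sigma(I)=\sum_{k\in I}\sigma_k,\qquad v(I)=\sum_{k\in I}\frac{\sigma_k^2}{m_k}.$$

Let $v=v([0,n))=n^2V_i(U)$, and note that $\sigma_0=0$. For an exchangeable flow, $\mathbb Ew(S,j)$ depends only on $|S|$, so $\mathbb EF=0$.

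For Theorems 4.1 and 4.2 it suffices to build an exchangeable flow with $\mathbb EF^2\le Cv/n$ that visits $O(m)$ or $O(m(1+H))$ coalitions, respectively. For Theorem 4.2 its walks must be increasing. Lemma 3.1 then gives variance at most $CV_i$. Averaging a bounded number of independent runs reduces this to $V_i$ and preserves the axioms.

### Appendix A. Proof of Lemma 3.1

The powers of $\gamma$ carry each point to $i$ exactly once, so $\sum_{|S|=k}\bar w(S,i)=1/n$ for every $k$. Consider the Euclidean space of functions on pairs $(S,j)$ with $j\notin S$. Put $f(S,j)=\mathbf 1_{j=i}h(S)$, and let $P_\gamma=\frac1n\sum_s\gamma^s$, which is an orthogonal projection. Then

$$\phi_i^{\bar w}-\phi_i=\langle P_\gamma w,f\rangle .$$

The vector $f$ is orthogonal to all $S_n$-invariant vectors, including $\mathbb E\bar w$. This proves unbiasedness.

The positive semidefinite matrix $\Sigma=\mathbb Eww^\top$ commutes with $S_n$. Hence the variance equals $\langle f,\Sigma(\mathbb EP_\gamma)f\rangle$, while $\mathbb EF^2=\langle f,\Sigma f\rangle$. The matrix $\Sigma$ preserves each isotypic component. By Schur's lemma, $\mathbb EP_\gamma$ acts on the component with character $\chi$ as the scalar

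$$\frac1n\Big(1+\frac{e(\chi)}{\chi(1)}\Big),\qquad e(\chi)=\sum_{s=1}^{n-1}\chi(\gamma^s).$$

It remains to show that $e(\chi)/\chi(1)\le C/n$ for each nontrivial $\chi$ that occurs.

We use Young's rule and the branching rule (Sagan, 2001). Our space is induced from the action of $S_{n-1}$ on subsets, so only the shapes $(n-j,j)$ and $(n-1-j,j,1)$ occur. Let $e_j$ be the total number of $j$-sets fixed by $\gamma,\dots,\gamma^{n-1}$, counted with multiplicity.

For the shape $(n-j,j)$, we have $e(\chi)=e_j-e_{j-1}$. The character induced from $(n-1-j,j)$ vanishes on permutations without fixed points. Its constituents are $(n-j,j)$, $(n-1-j,j+1)$ and $(n-1-j,j,1)$, so the last shape has $e(\chi)=e_{j-1}-e_{j+1}$. This also holds when $n=2j+1$, where the middle constituent is absent and $e_{j+1}=e_j$.

Since $e_0=n-1$ and $e_1=0$, the two ratios for $j=1$ are at most $2/(n-2)$.

Now let $1\le j\le n/2$. A power of $\gamma$ of order $q\ge2$ fixes $\binom{n/q}{j/q}\le\binom nj^{1/2}$ sets of size $j$ if $q\mid j$, and none otherwise. At most $j$ powers have order dividing $j$, so $e_j\le j\binom nj^{1/2}$.

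The shape $(n-j,j)$ has dimension $\binom nj-\binom n{j-1}\ge\binom nj/(j+1)$. The shape $(n-1-j,j,1)$ has dimension at least that of $(n-1-j,j)$, hence at least $\binom nj/(2j+2)$. For $j\ge2$ we have $\binom nj\ge(n/j)^22^{j-2}$. Thus, for both shapes,

$$\frac{e(\chi)}{\chi(1)}\le2j(j+1)\binom nj^{-1/2}\le\frac{4j^2(j+1)2^{-j/2}}{n}\le\frac Cn .\qquad\blacksquare$$

### Appendix B. Proof of Theorem 4.1

Let $t=\lceil16m/n\rceil\le17m/n$. Let $u_k$ be the least element of $\{1,2,4,\dots\}$ with $tu_k\ge m_k$. Then

$$\sum_{k:u_k>1}u_k\le\frac{2m}t\le\frac n8,\qquad\#\{k:u_k>1\}\le\frac n{16}.\tag{B.1}$$

**(1) A token process.** Start with no tokens and go through $k=0,\dots,n-1$. In stratum $k$, create a token of rank $u_k$. If some token held has rank greater than $u_k$, discard one of highest rank and create a second token of rank $u_k$. The process holds $l$ tokens at level $l$, and it never discards a token of rank one.

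Let $\bar u_k$ be the highest rank held during stratum $k$, including at its start. For $\lambda\ge1$, the number of tokens held with rank above $\lambda$ rises by one if $u_k>\lambda$. It falls by one if $u_k\le\lambda<\bar u_k$, and is otherwise unchanged. This number is never negative, so

$$\#\{k:\bar u_k>\lambda\}\le2\,\#\{k:u_k>\lambda\}.$$

Integrating over $\lambda$ gives $\sum_k\bar u_k\le2\sum_ku_k\le9n/4$. Taking $\lambda=1$ shows that a token of rank above one is held at no more than $n/8$ levels below $n$.

Run a second process downward from level $n$, on the reversed sequence of ranks. The interval $[n/4,3n/4]$ contains more than $n/4$ integers. It therefore contains a level $l$ at which both processes hold only tokens of rank one. Stop both there.

**(2) The flow.** Fix $A\subset N$ with $|A|=l$. Give the points of $A$ to the $l$ rank-one tokens of the upward process. Give each of its tokens of rank $u>1$ a list of $u$ points of $N\setminus A$, with all lists disjoint. By (B.1), this needs at most $n/4\le n-l$ points.

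For $0\le s<\max_ku_k$, read a token of rank $u$ as entry $s\bmod u$ of its list. This gives a walk from $\varnothing$ to $A$. Exchanging the roles of $A$ and $N\setminus A$, the downward process gives a walk from $\varnothing$ to $N\setminus A$. Taking complements and reversing time turns it into a walk from $A$ to $N$. Let $w$ be the average over $s$ of the concatenated walks.

The steps in stratum $k$ depend only on $s\bmod\bar u_k$, where $\bar u_k$ refers to the process covering that stratum. So $w$ has at most $3\bar u_k$ steps there, and it visits $O(n)$ coalitions in all.

**(3) The second moment.** Put $\omega(j,k)=\sum_{|S|=k}|w(S,j)|$. Each point belongs to one token of rank one and to at most one other token, which lies in the other process. Hence $\omega(j,k)\ne0$ for at most three $k$. A token created or discarded in stratum $k$ has rank at least $u_k$, so $\omega(j,k)\le1/u_k$. Also $\sum_j\omega(j,k)\le3$.

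Relabel the points uniformly at random. Given that $j$ becomes $i$, each $k$-set not containing $j$ becomes a uniform $k$-subset of $N\setminus\{i\}$. The Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb EF^2\le\frac1n\sum_j\Big(\sum_k\omega(j,k)\sigma_k\Big)^2\le\frac3n\sum_k\sigma_k^2\sum_j\omega(j,k)^2\le\frac9n\sum_k\frac{\sigma_k^2}{u_k}.$$

The average of $t$ independently relabeled copies visits $O(tn)=O(m)$ coalitions and has $\mathbb EF^2\le9v/n$. $\blacksquare$

### Appendix C. Proof of Theorem 4.2

For $|B|=l$ and $i\in B$, let $G_l(B)$ be the mean of $h$ at the predecessors of $i$ in a uniform order of $B$. Set $G_l(B)=0$ if $i\notin B$.

**Lemma C.1.** *For a uniform $l$-set $B$ with $l\ge1$,*

$$\mathbb EG_l^2\le\frac1{nl^2}\Big(\sum_{k=1}^{l-1}\sqrt{k+1}\,\sigma_k\Big)^2 .$$

*Proof.* On a ground set of size $n'=n-1$, consider the operator that averages a function on $k$-sets over the subsets of a given $(k+1)$-set. The Johnson graph has eigenvalues $(k-j)(n'-k-j)-j$ for $0\le j\le\min(k,n'-k)$, where $j=0$ corresponds to the constants (Brouwer et al., 1989, §9.1). With uniform probability measures, the squared singular values of our operator are therefore

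$$\frac{(k+1-j)(n'-k-j)}{(k+1)(n'-k)}.$$

So its norm on centered functions is at most $\sqrt{k/(k+1)}$. By iteration, given $i\in B$, the average of $h$ over the $k$-subsets of $B\setminus\{i\}$ has $L^2$ norm at most $\sqrt{k/(l-1)}\,\sigma_k\le\sqrt{(k+1)/l}\,\sigma_k$. Now sum over $k$, divide by $l$, and use $\mathbb P(i\in B)=l/n$. $\blacksquare$

**Lemma C.2.** *Let $W=[a,b)$ be a block, let $t\ge m(W)/|W|$, and let $A\subset B$ be a uniform nested pair of sizes $a$ and $b$. Then $\mathrm{Fill}(W,t,A,B)$ is well defined and has at most $C(|W|+H_W/t)$ steps. Its contribution $Y$ to $F$, taken with total weight one, satisfies $\mathbb EY^2\le10\,t\,v(W)/n$.*

*Proof.* **(1) The recursion.** The intervals in the recursion form a deterministic tree. Let $\lambda_I$ be the threshold of $I$, and let $E_I=I\setminus\Omega$. We claim that

$$m(I)<\lambda_I(|I|+1),\qquad|E_I|\ge|I|/2,\qquad m_k<2\lambda_I\ \text{ for }k\in E_I.\tag{C.1}$$

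The first inequality holds at the root. Wherever it holds, $2|\Omega|\le m(I)/\lambda_I<|I|+1$, which gives the second by integrality. The third holds because otherwise $k$ could be added to $\Omega$.

Each run $J$ of $\Omega$ has a neighbor in $E_I$. If $m(J)\ge2\lambda_I(|J|+1)$, that neighbor could be added to $\Omega$. So the first inequality passes to $J$, and (C.1) follows by induction. In particular, the second order in Step 2 exists and the recursion ends. The sets $E_I$ partition $W$, and there are $\lambda_I/t$ calls on $I$, each of weight $t/\lambda_I$.

**(2) The number of steps.** Let $d_k$ be the depth of the interval $I$ with $k\in E_I$. There are at most $2Z/t$ steps, where

$$Z=\sum_I\lambda_I|E_I|=t\sum_k2^{d_k}.$$

Put $\Delta=\sum_km_kd_k=\sum_{I\ne W}m(I)$. Every interval $I\ne W$ has $\lambda_I|I|\le m(I)$, so $Z\le t|W|+\Delta$. Apply $\ln y\le y/e$ to $y=t2^{d_k}/m_k$, multiply by $m_k$, and sum:

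$$\Delta\ln2\le\sum_km_k\ln\frac{m_k}t+\frac Ze\le H_W+\frac{t|W|+\Delta}e .$$

Since $\ln2>1/e$, we obtain $Z\le C(t|W|+H_W)$.

**(3) The second moment.** Let $y$ be obtained from $Y$ by replacing each $h(S)$ with $\sigma_{|S|}$. Condition on the positions of $i$ in all the orders drawn. The construction is invariant under relabelings that fix $i$, so each set of predecessors of $i$ is still uniform of its size. Minkowski's inequality gives $\mathbb EY^2\le\mathbb Ey^2$.

Let $y_I$ and $y_I^+$ be the parts of $y$ that come from strata in $E_I$ and in $I$, respectively. Say that a call *contains* $i$ if $i$ is among the points it orders. By Step 2 of the algorithm, a call passes $i$ to at most one subcall. The calls containing $i$ therefore form a chain, and

$$y^2\le2\sum_Iy_Iy_I^+ .$$

Some call on $I$ contains $i$ with probability $\lambda_I|I|/(tn)$. Given this event, let $k_1$ and $k_2$ be the strata of $i$ in its two orders. Each is uniform on $I$. Given $k_1$, every value of $k_2$ has probability at most $1/|E_I|\le2/|I|$. With $\omega=t/(2\lambda_I)$, we have

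$$y_I=\omega\big(\sigma_{k_1}\mathbf 1_{k_1\in E_I}+\sigma_{k_2}\mathbf 1_{k_2\in E_I}\big),\qquad\mathbb E[y_I^+\mid k_1,k_2]=\omega(\tilde\sigma_{k_1}+\tilde\sigma_{k_2}).$$

Here $\tilde\sigma$ equals $\sigma$ on $E_I$, and on each run of $\Omega$ it equals the average of $\sigma$ over that run. Using (C.1) in the second line,

$$\begin{aligned}\mathbb E[y_Iy_I^+]&\le\frac{\lambda_I|I|}{tn}\,\omega^2\Big(\frac2{|I|}\sum_{k\in E_I}\sigma_k^2+\frac{4\sigma(E_I)\sigma(I)}{|I|^2}\Big)\\&\le\frac tn\Big(v(E_I)+2\sigma(E_I)\frac{\sigma(I)}{m(I)}\Big).\end{aligned}$$

The ratio $\sigma(I)/m(I)$ is the $\mathbf m$-weighted average of $x_k=\sigma_k/m_k$ over $I$. Let $x_k^*$ be the largest such average over tree intervals containing $k$. Doob's inequality gives $\sum_km_k(x_k^*)^2\le4\sum_km_kx_k^2=4v(W)$. Therefore

$$\sum_I\sigma(E_I)\frac{\sigma(I)}{m(I)}\le\sum_km_kx_kx_k^*\le2v(W),$$

and $\mathbb Ey^2\le10\,t\,v(W)/n$. $\blacksquare$

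**Proof of Theorem 4.2.** We describe the lower half, where $\ell_0>\dots>\ell_R=0$. Put $\theta=2^{-1/2}$ and $M_r=\sum_{s\ge r}\theta^{s-r}m(W_s)$. For $r<R$, let $t_r$ be the least power of two with

$$t_r\ge2\max\Big\{\frac m{\lfloor n/2\rfloor},\ \max_{q\le r}\frac{M_q}{\ell_q}\Big\},$$

and let $t_R=t_{R-1}$.

Draw $t_0$ independent uniform coalitions of size $\ell_0$, called roots. Give each coalition $B$ at level $\ell_r$ a family of $t_{r+1}/t_r$ independent uniform subsets $A$ of size $\ell_{r+1}$. Join each such pair by $\mathrm{Fill}(W_r,t_{r+1},A,B)$, with weight $1/t_{r+1}$. Lemma C.2 applies because $t_{r+1}\ge2M_r/\ell_r\ge m(W_r)/|W_r|$.

For the upper half, apply the same construction to the complements of the roots, with the reversed allocation. The value of $t_0$ is the same because $M_0\le m$. The analysis is also the same, applied to the dual utility $U^*(S)=U(N)-U(N\setminus S)$. Together the two halves form an exchangeable flow of increasing walks.

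Since $\sum_{r\ge q}\ell_r\le2\ell_q$, we have

$$\sum_{r<R}t_r\ell_r\le C\Big(m+\sum_qM_q\Big)\le Cm.$$

Moreover $|W_r|\le2\ell_{r+1}$ for $r<R-1$, and $|W_{R-1}|=\ell_{R-1}=1$. Thus $\sum_rt_{r+1}|W_r|\le Cm$. By Lemma C.2, the flow visits $O(m(1+H))$ coalitions.

Let $F^-$ be the contribution of the lower half to $F$. It has mean zero. By symmetry within $B$, the part of the flow below a coalition $B$ at level $\ell_r$ has conditional mean contribution $G_{\ell_r}(B)/t_r$.

Reveal the roots, and then the blocks in order. The martingale increment for $W_r$ is a centered sum of $t_{r+1}$ conditionally independent terms of the form $(Y+G_{\ell_{r+1}}(A))/t_{r+1}$. Since $G_0=0$, Lemma C.2 gives

$$\mathbb E(F^-)^2\le\frac{20v}n+2\sum_{r<R}\frac{\mathbb EG_{\ell_r}^2}{t_r}.$$

For $k\in W_s$ with $s\ge r$, we have $\sqrt{(k+1)/\ell_r}\le\theta^{s-r}$. Also $\sigma(W_s)^2\le m(W_s)v(W_s)$. Lemma C.1 and Cauchy–Schwarz give

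$$\mathbb EG_{\ell_r}^2\le\frac1{n\ell_r}\Big(\sum_{s\ge r}\theta^{s-r}\sigma(W_s)\Big)^2\le\frac{M_r}{n\ell_r}\sum_{s\ge r}\theta^{s-r}v(W_s).$$

As $t_r\ge2M_r/\ell_r$ and $1/(1-\theta)<4$, we get $\mathbb E(F^-)^2\le24v/n$. The upper half obeys the same bound, so $\mathbb EF^2\le96v/n$. $\blacksquare$

### Appendix D. Proof of Theorem 4.3

Weber (1988) proved that every rule satisfying Axioms 1–4 has the form

$$\hat\phi_i(U)=\sum_O\mu(O)X_i(P_i^O),$$

where $\mu$ is a probability distribution on orders, not depending on $U$, and $P_i^O$ is the set of predecessors of $i$ in $O$. His form of the dummy axiom follows from our Axioms 1–3. We apply this theorem to each value of the seed.

Let $S$ be a nonempty prefix of an order with $\mu(O)>0$, and let $j$ be its last point. The coefficient of $U(S)$ in $\hat\phi_j$ is positive. The algorithm must therefore evaluate $U(S)$ on every input, even if it is adaptive. Let $T_l$ be the expected number of such prefixes of size $l$. The cost is at least $T=\sum_{l\ge1}T_l$. Put $\Lambda=256p^2$.

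**Lemma D.1.** *If $a<b\le2n/3$ and $b-a\le b/\Lambda$, then*

$$m([a,b))\le\frac{32K}n(b-a)(T_a+T_b).$$

*Proof.* Write $d=b-a$, $L=b/d\ge\Lambda$ and $M=m([a,b))$.

**(1) Grouping the orders.** Fix the seed. Form a bipartite graph whose $\nu$ vertices are the prefixes of sizes $a$ and $b$. Join $A$ to $B$ if some order in the support of $\mu$ has both as prefixes. We partition the edges into groups $c$, and we let $D_c$ be the union of the sets $B\setminus A$ over the edges in $c$.

In the remaining graph, take any vertex and let $\mathcal B_r$ be the ball of radius $r$ around it. Choose the least $r$ such that $|\mathcal B_{r+1}|\le2|\mathcal B_r|$ or $|\mathcal B_r|\ge L$. Then $r\le\log_2L+1$. Define a vertex set $\mathcal C$ as below, let the next group consist of all remaining edges that meet $\mathcal C$, and delete $\mathcal C$.

- If $|\mathcal B_{r+1}|\le2|\mathcal B_r|$, take $\mathcal C=\mathcal B_r$. Every point of $D_c$ changes membership along some edge of a spanning tree of $\mathcal B_{r+1}$. Each edge changes $d$ points, so $|D_c|\le2d|\mathcal C|$.
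- Otherwise, let $\mathcal C$ consist of $\mathcal B_r$ and all adjacent $b$-sets. Every edge of the group then has its $b$-set in $\mathcal C$, so $D_c$ lies in the union of the coalitions in $\mathcal C$. Since $\mathcal C$ is connected and $|\mathcal C|\ge L$, we get $|D_c|\le b+d|\mathcal C|\le2d|\mathcal C|$.

Repeat until no vertex remains. Then

$$\sum_c|D_c|\le2d\nu.\tag{D.1}$$

Every edge of a group has an endpoint within graph distance $r+1$ of the center. Suppose that each of $S$ and $S'$ lies between the endpoints of some edge of the same group. Since $L\ge256p^2$,

$$|S\triangle S'|\le2d(\log_2L+3)\le2d\sqrt L\le\frac b{8p}.\tag{D.2}$$

**(2) A random utility.** Fix $i$, and consider the subsets of $N\setminus\{i\}$ with size in $[a,b)$. Each has at least $b/2$ points, and so does its complement in $N\setminus\{i\}$. Choose distinct points $x_1,y_1,\dots,x_p,y_p$ of $N\setminus\{i\}$ uniformly, and put

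$$\psi(S)=\prod_{r=1}^p(\mathbf 1_{x_r\in S}-\mathbf 1_{y_r\in S}),\qquad\rho(S,S')=\frac{\mathbb E\psi(S)\psi(S')}{\sqrt{\mathbb E\psi(S)^2\,\mathbb E\psi(S')^2}}.$$

We need two properties of the positive semidefinite kernel $\rho$.

First, $\rho(S,S')\ge1/2$ under (D.2). Given $\psi(S)\ne0$, each pair has one uniform point inside $S$ and one outside. The conditional probability that some chosen point lies in $S\triangle S'$ is thus at most $2p|S\triangle S'|/b\le1/4$. The same holds given $\psi(S')\ne0$. Outside this event $\psi(S)=\psi(S')$, which contributes at least $3/4$ to $\rho$. By Cauchy–Schwarz, the event itself contributes at least $-1/4$.

Second, the average of $\rho^2$ over pairs of $k$-sets is at most $1/m$. On $k$-sets, the functions $\psi$ span the $p$th eigenspace of the Johnson scheme. This is an irreducible $S_{n-1}$-module of dimension $\delta=\binom{n-1}p-\binom{n-1}{p-1}\ge m$ (see Filmus, 2016). By Schur's lemma, the restriction of $\rho$ to $k$-sets is a multiple of the projection onto this module. Its diagonal entries are one, so its mean squared entry is $1/\delta$.

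The entrywise square $\rho^2$ is also positive semidefinite. Let $\xi_i$ be a centered Gaussian process with this covariance, independent of the seed. Define

$$U_i(S\cup\{i\})=m_{|S|}\,\xi_i(S)\qquad\text{for }i\notin S,\ a\le|S|<b,$$

and let $U_i$ vanish elsewhere. Then $\mathbb EV_i(U_i)\le M/n^2$. By the second property, $\|\phi_i(U_i)\|_2\le M/(n\sqrt m)\le\sqrt M/n$. Since the estimator $K$-matches $\mathbf m$, the triangle inequality gives

$$\sum_i\mathbb E\,\hat\phi_i(U_i)^2\le\frac{4KM}n.\tag{D.3}$$

**(3) Comparison.** Fix the seed again. Let $z_{c,i}$ be the sum of $\mu(O)m_{|P_i^O|}$ over the orders whose edge lies in group $c$ and for which $a\le|P_i^O|<b$. Then $\sum_{c,i}z_{c,i}=M$, and $z_{c,i}=0$ unless $i\in D_c$.

All covariances of $\xi_i$ are nonnegative, and within a group they are at least $1/4$. By Cauchy–Schwarz and (D.1),

$$\sum_i\mathbb E_{\xi_i}\hat\phi_i(U_i)^2\ge\frac14\sum_c\sum_{i\in D_c}z_{c,i}^2\ge\frac{M^2}{8d\nu}.$$

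Average over the seed, use $\mathbb E(1/\nu)\ge1/(T_a+T_b)$, and compare with (D.3). $\blacksquare$

**Proof of Theorem 4.3.** Put $g_l=32KT_l/n$, and consider a block $W=[\ell',\ell)$ of the lower half. If $\ell'<\Lambda$, then $|W|\le\Lambda$ and $H_W\le m(W)\ln\Lambda$.

Otherwise put $D=\ell'/\Lambda$. Let $W^*$ be the set of levels in $[\ell'-D,\ell+D]$, all of which are at most $2n/3$, and let $\Gamma=\sum_{l\in W^*}g_l$. Lemma D.1 gives $m_k\le g_k+g_{k+1}$ for $k\in W$. In particular, $\Gamma>0$.

Fix $\lambda\ge2\Gamma/D$, and call $l\in W^*$ *high* if $g_l>\lambda$. Fewer than $D/2$ levels are high. If $k\in W$ and $m_k>2\lambda$, then $k$ or $k+1$ lies in a run of high levels, of some length $q<D/2$. The levels $a$ and $b$ just outside this run belong to $W^*$ and are not high. Moreover,

$$k\in[a,b),\qquad b-a\le2q<D\le b/\Lambda.$$

By Lemma D.1, $m([a,b))\le4q\lambda$. Summing over these runs gives

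$$\frac1\lambda\sum_{k\in W:\,m_k>2\lambda}m_k\le4\,\#\{l\in W^*:g_l>\lambda\}.$$

Integrating over $\lambda\ge2\Gamma/D$ yields $\sum_{k\in W}m_k\ln\frac{m_kD}{4\Gamma}\le4\Gamma$. Since $|W|\le2\ell'$,

$$H_W\le4\Gamma+m(W)\ln\frac\Gamma{m(W)}+m(W)\ln\frac{4|W|}D\le5\Gamma+m(W)\ln(8\Lambda).$$

For the upper half, reverse all the orders. This gives the estimator $U\mapsto\hat\phi(U^*)$, which $K$-matches the reversed allocation, so the same argument applies.

Each level lies in at most two of the sets $W^*$ from each half. Summing over all blocks,

$$mH(\mathbf m)\le20\sum_lg_l+m\ln(8\Lambda)=\frac{640KT}n+m\ln(2048p^2).\qquad\blacksquare$$

### Appendix E. Proof of Theorem 4.4

Before rotation, the flow is exchangeable, consists of increasing walks, and has at most $\lceil m_k\rceil$ steps in stratum $k$. This gives the axioms and the cost. By Lemma 3.1, it remains to show that $\mathbb EF^2\le27v/(4n)$.

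Let $q_k$ be the sum of the squared particle weights in stratum $k$. The weights are deterministic and within a factor of two of each other. By Kantorovich's inequality, $q_k\le9/(8m_k)$.

Expand $F^2$ as a sum over pairs of steps. Different initial particles make independent centered contributions. Two distinct steps on one trajectory cannot both remove $i$. Every other pair of distinct steps is separated at a unique fork.

Suppose that a particle of weight $\omega$ forks at an $l$-set $B$. Given $B$, the two branches are independent, each with mean contribution $\omega G_l(B)/2$. They add $\frac12\omega^2\,\mathbb EG_l^2$ to $\mathbb EF^2$. The same fork lowers the sum of squared weights by $\frac12\omega^2$. Hence

$$\mathbb EF^2=\frac1n\sum_kq_k\sigma_k^2+\sum_{l=1}^{n-1}(q_l-q_{l-1})\,\mathbb EG_l^2.\tag{E.1}$$

Put $c_l=4(l^{-1/2}-(l+1)^{-1/2})$. This sequence decreases, and

$$\frac1{l^2}\sum_{x=2}^lx^{-1/2}\le\frac{2\sqrt l-2}{l^2}\le2(l+1)^{-3/2}\le c_l\le2l^{-3/2}.$$

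Lemma C.1 and Cauchy–Schwarz therefore give

$$\mathbb EG_l^2\le\frac{c_l}n\sum_{k<l}(k+1)^{3/2}\sigma_k^2.$$

Fix $k$, and put $x=k+1$ and $Q=9/(8m_k)$. Set $q_l=q_{n-1}$ for $l\ge n$. Since $\alpha\le1$, we have $q_l\le Q(l+1)/x$ for all $l\ge k$. Summation by parts gives

$$\begin{aligned}\sum_{l\ge x}(q_l-q_{l-1})c_l&=\sum_{l\ge x}(q_l-q_k)(c_l-c_{l+1})\\&\le(Q-q_k)c_x+\frac Qx\sum_{l\ge x}c_l\le\frac{2(Q-q_k)+4Q}{x^{3/2}}.\end{aligned}$$

The coefficient of $\sigma_k^2/n$ in the resulting bound on (E.1) is at most

$$q_k+2(Q-q_k)+4Q\le6Q=\frac{27}{4m_k}.\qquad\blacksquare$$
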